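\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[total={6.45in,8.75in}]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\BM}{\mathbb{B}}
\newcommand{\CATE}{\mathrm{CATE}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}

\title{\Large\textbf{Optimal A/B Testing of Dynamic Causal Effects\\ without the Markov Assumption}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marketplace experiments often switch a single system between two policies, each of which affects later outcomes as well as current ones. The reinforcement learning test of Shi et al.\ (2023) detects such long-term effects, but its level depends on the recorded state being Markov. We ask how much power must be given up to remove this assumption when the experimenter may choose the design, and we give the exact answer for finite state spaces. We construct a randomized switchback and a group sequential test whose asymptotic level holds uniformly over all systems with bounded outcomes, with no Markov, stationarity, mixing or finite-carryover condition. Against local Markov alternatives, its single-analysis version has the largest power available to any such test under any adaptive design. The optimal design assigns treatment by the sign of an autoregressive weight and has two thresholds per state. We give a necessary and sufficient condition for it to match the best design under the Markov assumption. The condition holds when the two policies are close and the reference distribution is stationary, so in that case the assumption can be dropped at no first-order cost. In general the cost can be arbitrarily large.
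\end{abstract}

\section{Introduction}

A company that runs a marketplace often cannot compare two policies by splitting its users, because the two groups would compete for the same resources. It applies one policy to the whole market and switches from time to time. The data then form a single trajectory with carryover effects. For example, the dispatch rule that a ride-sharing platform uses now determines where its drivers will be an hour later.

Shi et al.\ (2023) model this experiment as a Markov decision process (MDP). They define the average treatment effect (ATE) as a difference of discounted values, estimate it by temporal difference learning, and monitor the estimate sequentially. Their test applies even when treatments alternate deterministically. It does so by joining one-step transitions observed at different times, which requires the recorded state to carry the entire effect of the past. A few summaries of supply and demand may fail to do this. If they fail, a policy that only moves income forward in time can be declared an improvement with probability tending to one (Section \ref{sec:toy}).

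The experimenter does not control whether the state is Markov, but does control the design. This suggests the question studied here. \emph{If the design may be chosen freely, how much power does the Markov assumption buy?} There are three difficulties. (i) Without the assumption, standard estimators multiply importance ratios over time and can have infinite variance. Moreover, the system cannot be reset, so each treatment run determines where the next one begins. (ii) A system that is neither stationary nor mixing obeys no law of large numbers, so the usual justification of stopping boundaries is unavailable. (iii) A bound on power must cover every history-dependent design, so the hardest null system must be allowed to react to the history too.

\subsection{Contributions}

First, for (i), we introduce \emph{window designs}. These maintain one signed weight $W_t$ whose conditional mean is $\gamma W_{t-1}$, where $\gamma$ is the discount factor, and they assign the new policy when $W_t>0$. We formulate the best variance $v^*$ as a linear program over all such autoregressive weights and prove that its unique solution is a window design (Theorem \ref{thm:design}).

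Second, for (ii), we give a sequential test that uses classical boundaries and controls the asymptotic type-I error uniformly over all systems with bounded outcomes (Theorem \ref{thm:size}). It can be updated online.

Third, for (iii), we show that $T/v^*$ is the exact amount of information available in $T$ periods. The test attains it without knowing the MDP (Theorem \ref{thm:power}), and no design and test with the same validity can exceed it (Theorem \ref{thm:envelope}).

Finally, we determine exactly when $v^*$ equals the best variance under the Markov assumption (Theorem \ref{thm:price}). For small effects and a stationary reference distribution it does, and the optimal rule is simple: \emph{keep the current policy with probability $\gamma$, and otherwise toss a fair coin}. Our test then has the same local power as that of Shi et al.\ (2023). Under their alternating design, by contrast, no test that is valid without the Markov assumption has power above its level.

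\subsection{Related work}

The closest optimality result is that of Glynn et al.\ (2020). They find the best adaptive design for comparing the long-run rewards of two finite Markov chains on one trajectory. The discounted version of their convex program is our benchmark in Section \ref{sec:compare}. Li et al.\ (2023) obtain optimal allocations for non-Markov processes, but with independent days, so that the system is reset. Kallus and Uehara (2022) compare the Markov and non-Markov efficiency bounds for a given behavior policy and show that the latter can be infinite. We optimize over the behavior policy, on one trajectory.

Other work on switchbacks limits the carryover or the class of designs. Bojinov et al.\ (2023) and Hu (2026) assume a finite carryover horizon, and Hu and Wager (2022) assume geometric mixing. Wen et al.\ (2024) compare switching frequencies in an MDP with correlated rewards, and Guo and Liang (2026) optimize within Markovian assignment schemes. Wu et al.\ (2026) show that an optimal allocation can depend on the whole history and search for one numerically. To our knowledge, an exact optimum over all adaptive designs has not been found when validity is required under unrestricted carryover.

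Several of our tools are borrowed. Random horizons for discounted sums appear in Fox and Glynn (1989). Rhee and Glynn (2015) and Cui et al.\ (2020) optimize horizons drawn independently of the path. Our continuation rule is the Russian roulette step of the weight windows used in particle transport (Booth and Hendricks, 1984), and the weight recursion resembles the follow-on trace of Sutton et al.\ (2016). The estimator within a run has the doubly robust form of Jiang and Li (2016). Conditioning effects on the realized history follows Bojinov and Shephard (2019). The least favorable system uses a promised value as its state, a device from Spear and Srivastava (1987).

\subsection{Organization of the paper}

Section \ref{sec:form} states the hypotheses. Section \ref{sec:test} gives the design, the test and their properties. Section \ref{sec:compare} compares them with the Markov benchmark, and Section \ref{sec:dis} discusses limitations. Proofs are in the appendix.

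\section{Problem formulation}\label{sec:form}

\subsection{A framework without the Markov assumption}

At time $t$ we observe a state $S_t$ in a finite set $\St$, assign $A_t\in\{0,1\}$, and receive $Y_t\in[-1,1]$. Let $H_t=(S_0,A_0,Y_0,\dots,S_t)$. A \emph{system} consists of an initial law and arbitrary kernels for $(Y_t,S_{t+1})$ given $(H_t,A_t)$. A \emph{design} chooses $A_t$ from $H_t$ and external randomness. Potential outcomes that satisfy consistency and sequential randomization define a system in this sense. Hidden states, trends and irreversible changes are all permitted.

Fix $\gamma\in(0,1)$ and a reference distribution $\G$ with $\G(s)>0$ for all $s$. Let $\E_a$ denote expectation when $a$ is assigned from the current time onward, and put
\[
V(a;h)=\sum_{j\ge0}\gamma^j\,\E_a(Y_{t+j}\mid H_t=h),\qquad \CATE(h)=V(1;h)-V(0;h).
\]

\noindent\textbf{Definition 1.} Let $\bar\Delta(s)$ be the supremum of $\CATE(h)$ over histories that end in $s$, and let $\bar\tau=\sum_s\G(s)\bar\Delta(s)$. The null hypothesis $\mathcal H_0$ is the set of systems with $\bar\tau\le0$.

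\medskip
Thus $\mathcal H_0$ says that the average effect is nonpositive for every distribution of histories whose current state has law $\G$. A system is an MDP if its kernel depends only on $(S_t,A_t)$. In that case $V(a;h)=V(a;s)$, and $\bar\tau$ equals the ATE of Shi et al.\ (2023),
\[
\tau_0=\sum_s\G(s)\{V(1;s)-V(0;s)\}.
\]
So $\mathcal H_0$ agrees with their null hypothesis on MDPs. We call a sequence of tests, indexed by the planned duration $T$, \emph{valid at level $\alpha$} if $\limsup_T\sup_{\mathcal H_0}\Pr(\text{reject})\le\alpha$.

To measure what the Markov assumption buys, we evaluate power where it is true. For an MDP, write $p(s'|s,a)$ for the transition probabilities and
\[
\varepsilon_t=Y_t+\gamma V(A_t;S_{t+1})-V(A_t;S_t),\qquad \sigma^2(s,a)=\E(\varepsilon_t^2\mid S_t=s,A_t=a).
\]

\noindent\textbf{Definition 2.} A \emph{local alternative with drift $\theta\ge0$} is a sequence of MDPs $M_T$ such that $\sqrt T\,\tau_0(M_T)\to\theta$ and $(p_T,\sigma_T^2)\to(p,\sigma^2)$, where all entries of $p$ and $\sigma^2$ are positive.

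\subsection{Testability under common designs}

The choice of design decides whether $\mathcal H_0$ can be tested at all.

\begin{prop}\label{prop:bad}
(a) If each $A_t$ is a deterministic function of $H_t$, as in the alternating design, then the rejection probability of any test under any system is at most its size over $\mathcal H_0$.

(b) If the $A_t$ are independent fair coins and $\gamma>2^{-1/2}$, then tests that are valid at level $\alpha$ have asymptotic power at most $\alpha$ against every local alternative.
\end{prop}

Part (b) is a single-trajectory form of the curse of horizon described by Kallus and Uehara (2022).

\section{Testing procedure}\label{sec:test}

We begin with an example that indicates which design to use. We then define the design, optimize it, and construct the test.

\subsection{A toy example}\label{sec:toy}

\noindent\textbf{Example 1.} There is one state, $A_{-1}=1$, and $Y_t=(\gamma A_t-A_{t-1}+e_t)/2$, where the $e_t$ are independent random signs.

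\medskip
The treatment borrows income and repays it with interest one period later, so $\CATE\equiv0$. With one state, the temporal difference estimator is the difference in means divided by $1-\gamma$. Suppose that the treatments form a symmetric Markov chain with lag-one correlation $\varrho<1$. The estimator then converges to
\[
\frac{\gamma-\varrho}{2(1-\gamma)}.
\]
Under fair coins ($\varrho=0$) or alternation ($\varrho=-1$), the resulting test rejects with probability tending to one. Under alternation the data have exactly the law of an MDP, because $A_{t-1}=1-A_t$, so no diagnostic can reveal the error. The bias vanishes when $\varrho=\gamma$. The design below extends this matching of persistence to discounting.

\subsection{An overview of the proposal}

A window design is specified by thresholds $\omega_0(s),\omega_1(s)>0$. It divides time into \emph{episodes} of constant treatment. Set $X_0=0$ and $X_t=\gamma W_{t-1}$. After observing $S_t$, let $a=\I(X_t>0)$ and
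\[
\kappa_t=\min\{1,\ |X_t|/\omega_a(S_t)\}.
\]
\begin{itemize}
\item With probability $\kappa_t$, continue the episode: set $A_t=a$ and $W_t=X_t/\kappa_t$.
\item Otherwise open a new episode. With probability $\omega_0(S_t)/\{\omega_0(S_t)+\omega_1(S_t)\}$ set $(A_t,W_t)=(1,\omega_1(S_t))$, and with the remaining probability set $(A_t,W_t)=(0,-\omega_0(S_t))$.
\end{itemize}
In effect, $W_t=X_t$ if $X_t$ is outside the window $(-\omega_0(S_t),\omega_1(S_t))$. Inside the window, $W_t$ is one of the two endpoints, chosen to have mean $X_t$. The treatment is $\I(W_t>0)$.

Let episode $i$ open at time $t_i$ in state $s_i$. Let $\mathcal F_i$ be the information available then, before its treatment is drawn. Put $\bar\omega=\omega_0\omega_1/(\omega_0+\omega_1)$. Given any fixed working value function $\widehat V$, define
\begin{equation}\label{eq:episode}
\widehat\Delta_i=\widehat V(1;s_i)-\widehat V(0;s_i)+\frac1{\bar\omega(s_i)}\sum_{t=t_i}^{t_{i+1}-1}W_t\{Y_t+\gamma\widehat V(A_t;S_{t+1})-\widehat V(A_t;S_t)\}.
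\end{equation}

\begin{lemma}\label{lem:unbiased}
In every system, $\E(\widehat\Delta_i\mid\mathcal F_i)=\CATE(H_{t_i})$ and $\Pr(t_{i+1}-t_i>j\mid\mathcal F_i)\le\gamma^j\max\omega/\min\omega$.
\end{lemma}

We can therefore use a Markov model to choose $\widehat V$ and $\omega$ without introducing bias when that model is wrong.

\subsection{The optimal treatment design}

Fix positive $(p,\sigma^2)$. A \emph{weight law} is a distribution $Q$ of $(X,S,A,W)$ on $\mathbb R\times\St\times\{0,1\}\times\mathbb R$ with $\E W^2<\infty$ such that
\begin{itemize}
\item[(W1)] $(2A-1)W\ge0$;
\item[(W2)] $\E(W\mid X,S)=X$;
\item[(W3)] $(\gamma W,S')$ has the same law as $(X,S)$, where $S'\sim p(\cdot|S,A)$ given $(X,S,A,W)$.
\end{itemize}
These conditions describe one step of a stationary experiment driven by an autoregressive weight. Define
\[
g_Q(s)=\tfrac12\E\{(|W|-|X|)\I(S=s)\},\qquad \cost(Q)=\E\{\sigma^2(S,A)W^2\}.
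\]
By Jensen's inequality, $g_Q\ge0$. It is the rate at which fresh weight enters each arm at state $s$, and it plays the role of the reference distribution. The cost is the variance of a weighted temporal difference error. Let
\begin{equation}\label{eq:program}
v^*=\inf\{\cost(Q):\ Q\text{ is a weight law and }g_Q=\G\}.
\end{equation}
Each window design has a unique stationary weight law $Q_\omega$ (Lemma \ref{lem:erg}).

\begin{thm}[Optimal design]\label{thm:design}
Program \eqref{eq:program} has a unique minimizer. It equals $Q_\omega$ for a unique vector $\omega$ of positive thresholds. Both $\omega$ and $v^*\in(0,\infty)$ are continuous in $(p,\sigma^2)$.
\end{thm}

The infinite-dimensional program thus reduces to a search over $2|\St|$ numbers. For given thresholds, $|W_t|$ takes only the finitely many values $\gamma^j\omega_a(s)\ge\min\omega$. Hence $g_{Q_\omega}$ and $\cost(Q_\omega)$ are obtained from the stationary law of a finite Markov chain.

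\subsection{Sequential monitoring and online updating}

Fix information fractions $0<r_1<\dots<r_K=1$ and cumulative levels $0<\alpha_1<\dots<\alpha_K=\alpha<1$, for instance from a spending function (Lan and DeMets, 1983). Let $\BM$ be a standard Brownian motion, and let $b_1,\dots,b_K$ be the classical boundaries defined by
\[
\Pr\{\BM(r_j)>b_j\sqrt{r_j}\text{ for some }j\le k\}=\alpha_k,\qquad 1\le k\le K.
\]
We schedule the analyses by observed information, as in Mehta and Tsiatis (2001).

\medskip
\noindent\textbf{Step 1 (pilot).} Use fair coins for $\lceil\sqrt T\rceil$ periods and fit the empirical MDP. Compute its value function $\widehat V$ and its solution $(\widehat\omega,\widehat v)$ of \eqref{eq:program}. Clip $\widehat v$ and the thresholds to $[1/\log T,\log T]$. If some fitted entry of $(p,\sigma^2)$ is zero or undefined, use $\widehat V=0$ and $\widehat\omega=\widehat v=1$. Restart the clock and run the window design with thresholds $\widehat\omega$.

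\smallskip
\noindent\textbf{Step 2 (matching $\G$).} When episode $i$ opens, give it the coefficient
\[
c_i=\min\{T^{-1/4}D_i(s_i),\ \log T\},\qquad D_i(s)=\G(s)t_i-\sum_{j<i}c_j\I(s_j=s).
\]
The deficit $D_i(s)\ge0$ measures how far state $s$ is behind its share under $\G$.

\smallskip
\noindent\textbf{Step 3 (updating).} After episode $n$, compute
\[
R_n=\sum_{i\le n}c_i\widehat\Delta_i-\frac2{1-\gamma}\sum_sD_{n+1}(s),\qquad
I_n=\min_{m:\St\to\mathbb R}\sum_{i\le n}c_i^2\{\widehat\Delta_i-m(s_i)\}^2 .
\]

\noindent\textbf{Step 4 (decision).} Hold analysis $k$ at the first $n=n_k$ with $I_n\ge r_k\widehat vT$. Stop and reject if $Z_k=R_{n_k}/\sqrt{r_k\widehat vT}$ exceeds $b_k$. Otherwise, stop without rejection after analysis $K$ or at time $2T$, whichever comes first.

\medskip
Only a fixed number of running sums per state need to be stored. Let $\Phi$ be the standard normal distribution function and $z_\alpha$ its upper $\alpha$ quantile.

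\begin{thm}[Type-I error]\label{thm:size}
(a) For each $k$, $\limsup_T\sup_{\mathcal H_0}\Pr(\text{reject by analysis }k)\le\alpha_k$.

(b) Uniformly over all systems, with probability at least $1-\alpha-o(1)$, every episode $n$ completed during the experiment satisfies
\[
\sum_{i\le n}c_i\,\CATE(H_{t_i})\ \ge\ \sum_{i\le n}c_i\widehat\Delta_i-z_{\alpha/2}\sqrt{\widehat vT}.
\]
\end{thm}

Part (b) is a simultaneous confidence bound for the effect at the histories that actually occurred. We next consider power.

\begin{thm}[Power]\label{thm:power}
Under a local alternative with drift $\theta$, and ignoring early stopping, analysis $k$ occurs at time $r_kT+o_p(T)$, and
\[
(Z_k)_{k\le K}\ \stackrel{d}{\to}\ \left(\frac{\BM(r_k)+r_k\theta/\sqrt{v^*}}{\sqrt{r_k}}\right)_{k\le K}.
\]
In particular, for $K=1$ the power tends to $\Phi(\theta/\sqrt{v^*}-z_\alpha)$.
\end{thm}

\begin{thm}[Power envelope]\label{thm:envelope}
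Take any designs and any tests that are valid at level $\alpha$. Suppose that, under a local alternative with drift $\theta$, the experiment lasts at most $T+o_p(T)$ periods. Then under that alternative
\[
\limsup_T\Pr(\text{reject})\le\Phi(\theta/\sqrt{v^*}-z_\alpha).
\]
\end{thm}

The competitors in Theorem \ref{thm:envelope} may use the whole history, may stop adaptively, and may be tailored to the alternative. Their allocation frequencies need not converge. Theorems \ref{thm:size}--\ref{thm:envelope} therefore identify the optimal local power exactly.

\section{Comparison with the Markov benchmark}\label{sec:compare}

Let $P_a$ be the transition matrix under treatment $a$, and let $d_a=\sum_{j\ge0}\gamma^j\G P_a^j$. Suppose that a design has limiting state-action frequencies $\mu$. With the indicator basis, the estimator of Shi et al.\ (2023) then has the usual Markov variance $\sum_{s,a}d_a(s)^2\sigma^2(s,a)/\mu(s,a)$. Following Glynn et al.\ (2020), minimize this over the attainable frequencies:
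\begin{equation}\label{eq:markov}
v^M=\min_\mu\sum_{s,a}\frac{d_a(s)^2\sigma^2(s,a)}{\mu(s,a)}\quad\text{subject to}\quad\sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)p(s'|s,a)\ \ \forall s',
\end{equation}
where $\mu$ is a probability vector. By strict convexity there is a unique minimizer $\mu^M$, and it is positive. Let $\omega^M_a(s)=d_a(s)/\mu^M(s,a)$ be the corresponding density ratio. Dropping the Markov assumption multiplies the required duration by $v^*/v^M$.

\begin{thm}[Value of the Markov assumption]\label{thm:price}
We have $v^*\ge v^M$, with equality if and only if
\begin{equation}\label{eq:free}
\gamma\max_s\omega^M_a(s)\le\min_s\omega^M_a(s)\qquad\text{for }a=0,1.
\end{equation}
In that case the optimal thresholds are $\omega^M$.
\end{thm}

Effects in marketplace experiments are typically small, so the case of most interest is that of two policies that coincide in the limit.

\begin{coro}\label{cor:aa}
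Suppose that $P_0=P_1$, that $\sigma^2(s,0)=\sigma^2(s,1)=\sigma^2(s)$, and that $\G$ is stationary for $P_0$. Then
\[
v^*=v^M=\frac4{(1-\gamma)^2}\sum_s\G(s)\sigma^2(s),
\]
and the optimal design continues with probability $\gamma$ and otherwise tosses a fair coin. The equality $v^*=v^M$ persists on an open neighborhood of every such $(p,\sigma^2,\G)$.
\end{coro}

At the points described in the corollary, alternation and fair coins both have frequencies $\mu^M$. Our statistics therefore have the same limit as those of Shi et al.\ (2023) under either design. The next example shows that the conclusion can fail when $\G$ emphasizes rare states.

\medskip
\noindent\textbf{Example 2.} Let $\St=\{1,2\}$ and $\G=(1/2,1/2)$. Under either treatment the states are independent with $\Pr(S_t=1)=\epsilon$. The outcome is a random sign, multiplied by $\sqrt\epsilon$ in state 1. Then $v^M=4\{d_0(1)^2+d_0(2)^2/(1-\epsilon)\}$ stays bounded as $\epsilon\to0$. Every feasible $Q$ has $\E\{|W|\I(S=1)\}\ge2\G(1)=1$, so $\E W^2\ge1/\epsilon$. By (W2) and (W3),
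\[
\cost(Q)\ge\E\{X^2\I(S=2)\}=(1-\epsilon)\gamma^2\E W^2\ge(1-\epsilon)\gamma^2/\epsilon .
\]
Hence $v^*/v^M$ is unbounded for every $\gamma$. The Markov assumption lets all visits to state 2 stand in for the rare visits that follow state 1. Without it, those visits must be observed directly.

\section{Discussion}\label{sec:dis}

\subsection{Continuous states}

Discretizing a continuous state usually destroys the Markov property. This does not affect Theorem \ref{thm:size}, since the discretized process is again a system. Our optimality results, however, are proved only at finite MDPs with positive transition probabilities and variances. We have not determined the power envelope at continuous-state or non-Markov alternatives.

\subsection{Interpretation and finite samples}

Outside the Markov model, the effect of launching a policy depends on the history at launch. Theorem \ref{thm:size}(b) concerns the histories met in the experiment, and carrying it over to other histories needs further assumptions. Our guarantees are also asymptotic, and we report no numerical study. The pilot length and the factor $T^{-1/4}$ were chosen to keep the proofs short. The deficit term in $R_n$ may be conservative in a short experiment.

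\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bojinov, I. and Shephard, N. (2019). Time series experiments and causal estimands: exact randomization tests and trading. \emph{J. Amer. Statist. Assoc.}, 114, 1665--1682.

Bojinov, I., Simchi-Levi, D. and Zhao, J. (2023). Design and analysis of switchback experiments. \emph{Management Sci.}, 69, 3759--3777.

Booth, T. E. and Hendricks, J. S. (1984). Importance estimation in forward Monte Carlo calculations. \emph{Nuclear Technology/Fusion}, 5, 90--100.

Cui, Z., Fu, M. C., Peng, Y. and Zhu, L. (2020). Optimal unbiased estimation for expected cumulative discounted cost. \emph{European J. Oper. Res.}, 286, 604--618.

Durrett, R. and Resnick, S. I. (1978). Functional limit theorems for dependent variables. \emph{Ann. Probab.}, 6, 829--846.

Fox, B. L. and Glynn, P. W. (1989). Simulating discounted costs. \emph{Management Sci.}, 35, 1297--1315.

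Glynn, P. W., Johari, R. and Rasouli, M. (2020). Adaptive experimental design with temporal interference: a maximum likelihood approach. \emph{NeurIPS}. arXiv:2006.05591.

Guo, W. and Liang, T. (2026). Experimental design when N equals one. arXiv:2606.28200.

Hu, Y. (2026). Spectral design of random-duration switchbacks. arXiv:2609.13698.

Hu, Y. and Wager, S. (2022). Switchback experiments under geometric mixing. arXiv:2209.00197.

Jiang, N. and Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. \emph{ICML}.

Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. \emph{Oper. Res.}, 70, 3282--3302.

Lan, K. K. G. and DeMets, D. L. (1983). Discrete sequential boundaries for clinical trials. \emph{Biometrika}, 70, 659--663.

Li, T., Shi, C., Wang, J., Zhou, F. and Zhu, H. (2023). Optimal treatment allocation for efficient policy evaluation in sequential decision making. \emph{NeurIPS}.

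Mehta, C. R. and Tsiatis, A. A. (2001). Flexible sample size considerations using information-based interim monitoring. \emph{Drug Information Journal}, 35, 1095--1112.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63, 1026--1043.

Shi, C., Wang, X., Luo, S., Zhu, H., Ye, J. and Song, R. (2023). Dynamic causal effects evaluation in A/B testing with a reinforcement learning framework. \emph{J. Amer. Statist. Assoc.}, 118, 2059--2071. arXiv:2002.01711.

Spear, S. E. and Srivastava, S. (1987). On repeated moral hazard with discounting. \emph{Rev. Econom. Stud.}, 54, 599--617.

Sutton, R. S., Mahmood, A. R. and White, M. (2016). An emphatic approach to the problem of off-policy temporal-difference learning. \emph{J. Mach. Learn. Res.}, 17. arXiv:1503.04269.

Wen, Q., Shi, C., Yang, Y., Tang, N. and Zhu, H. (2024). Unraveling the interplay between carryover effects and reward autocorrelations in switchback experiments. arXiv:2403.17285.

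Wu, X., Wen, Q., Zhang, Y., Zhu, H., Li, T. and Shi, C. (2026). Designing time series experiments in A/B testing with transformer reinforcement learning. \emph{ICLR}. arXiv:2602.01853.
\par\endgroup

\appendix
\section{Technical proofs}

We write $p_{\min}$, $\sigma^2_{\min}$ and $\sigma^2_{\max}$ for the extreme entries of $p$ and $\sigma^2$.

\subsection{Proof of Lemma \ref{lem:unbiased}}

Condition on $\mathcal F_i$ and on $A_t=a$, where $t=t_i$. We may first generate the whole path that the system would follow under constant treatment $a$, and then toss the continuation coins along it. If the episode is still open at time $t+j$, then
\[
|W_{t+j}|=\gamma^j\omega_a(s_i)/(\kappa_{t+1}\cdots\kappa_{t+j}).
\]
These $\kappa$'s are functions of the path, and their product is the probability, given the path, that the episode is still open. Hence
\[
\E\{|W_{t+j}|\,\I(t_{i+1}>t+j)\mid\text{path}\}=\gamma^j\omega_a(s_i).
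\]
Since $|W_{t+j}|\ge\min\omega$, the tail bound follows. The sum in \eqref{eq:episode} has conditional mean
\[
(2a-1)\,\omega_a(s_i)\sum_{j\ge0}\gamma^j\,\E_a\{Y_{t+j}+\gamma\widehat V(a;S_{t+j+1})-\widehat V(a;S_{t+j})\mid H_t\},
\]
which telescopes to $(2a-1)\omega_a(s_i)\{V(a;H_t)-\widehat V(a;s_i)\}$. Finally, $\Pr(A_t=a\mid\mathcal F_i)\,\omega_a(s_i)=\bar\omega(s_i)$ for both values of $a$. Averaging over $a$ proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:design}}

We first record how a window design behaves in an MDP.

\begin{lemma}\label{lem:erg}
Let $p$ and $\omega$ be positive. There are $n_0$ and $\epsilon_0>0$, locally uniform in $(p,\omega)$, with the following property: from any start with $|X_0|\le\max\omega$, an episode opens in any prescribed state at time $n_0$ with probability at least $\epsilon_0$. The chain $(X_t,S_t,A_t,W_t)$ has a unique stationary law $Q_\omega$. This is a weight law and is weakly continuous in $(p,\omega)$. Episodes open in state $s$ at the long-run rate $g_{Q_\omega}(s)/\bar\omega(s)$.
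\end{lemma}

\begin{proof}
Since $|X_{t+1}|\le\gamma\max(|X_t|,\max\omega)$, every stationary law has $|X|,|W|\le\max\omega$. Choose $n_0$ with $\gamma^{n_0-1}\max\omega<\min\omega$. With probability at least $p_{\min}^{n_0}$ we have $S_1=\dots=S_{n_0}=s$. At each of these steps, either $|W_j|=\omega_{A_j}(s)$ or $|W_j|=\gamma|W_{j-1}|>\omega_{A_j}(s)$. The first case persists once it occurs, so it holds at $j=n_0-1$. Then $\kappa_{n_0}=\gamma$, and we can take $\epsilon_0=(1-\gamma)p_{\min}^{n_0}$.

This is Doeblin's condition, which gives existence and uniqueness. Properties (W1)--(W3) hold by construction. The transition kernel is weakly continuous jointly in $(X,p,\omega)$, so compactness and uniqueness give continuity of $Q_\omega$. The last claim follows from $\frac12\E(|W_t|-|X_t|\mid X_t,S_t)=(1-\kappa_t)\bar\omega(S_t)$.
\end{proof}

The proof of the theorem has four parts. Part 1 finds a Lagrange multiplier, Part 2 solves an average-cost optimality equation, Part 3 identifies the minimizer, and Part 4 proves continuity.

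\medskip
\noindent\textbf{Part 1.} For a vector $g\ge0$, let $v(g)$ be the value of \eqref{eq:program} with $g$ in place of $\G$. To see that it is finite, take the stationary experiment that repeats the last treatment with probability $b=(1+\gamma)/2$. Let $\nu\ge p_{\min}$ be its state distribution, and put $g_t=g(S_t)/\nu(S_t)$. Give $W_t$ the sign of $2A_t-1$ and the size
\[
|W_t|=\frac{\gamma|W_{t-1}|+g_t}{b}\ \text{ if }A_t=A_{t-1},\qquad |W_t|=\frac{g_t}{1-b}\ \text{ otherwise}.
\]
These weights are bounded because $\gamma<b$. They define a weight law with $g_Q=g$. Thus $v$ is bounded near $\G$, locally uniformly in $(p,\sigma^2)$.

Along a minimizing sequence, $\E W^2$ and $\E X^2$ are bounded. Hence the laws are tight, and $|W|$ and $|X|$ are uniformly integrable. The constraints pass to weak limits and the cost is lower semicontinuous, so the minimum is attained. It is positive because $g_Q=\G$ rules out $W=0$.

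Mixing weight laws shows that $v$ is convex, and scaling them shows that $v(cg)=c^2v(g)$. Let $2\lambda$ be a subgradient of $v$ at $\G$. Homogeneity gives $\lambda^\top\G=v^*$. Therefore
\begin{equation}\label{eq:lagr}
\min_Q\{\cost(Q)-2\lambda^\top g_Q\}=-v^*,
\end{equation}
where the minimum is over all weight laws and is attained by every solution of \eqref{eq:program}. By convexity and the bound above, $v$ is Lipschitz near $\G$ and $\lambda$ is bounded, both locally uniformly in $(p,\sigma^2)$.

\medskip
\noindent\textbf{Part 2.} Put
\[
C_0=\frac{\|\lambda\|_\infty^2}{4\sigma_{\min}^2},\qquad C_1=\frac{C_0}{(1-\gamma)p_{\min}},\qquad C_2=\frac{\sigma_{\max}^2}{\gamma(1-\gamma)}.
\]
Let $\mathcal J$ be the set of functions $J$ on $\St\times\mathbb R$ such that $0\le J(s,x)\le C_1+C_2x^2$ and each $J(s,\cdot)$ is convex with a minimum at $0$. This set is convex, and it is compact under locally uniform convergence. For $J\in\mathcal J$ define
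\begin{align*}
f_{s,a}(w)&=\sigma^2(s,a)w^2-\lambda(s)|w|+\sum_{s'}p(s'|s,a)J(s',\gamma w),\qquad (2a-1)w\ge0,\\
\phi_s(x)&=\inf\{\E f_{s,A}(W):\ (2A-1)W\ge0,\ \E W=x\},\\
\mathcal TJ(s,x)&=\lambda(s)|x|+\phi_s(x).
\end{align*}
Each $f_{s,a}$ is strongly convex on its half-line. Let $w_{s,a}(u)$ maximize $2uw-f_{s,a}(w)$ there, let $F_{s,a}(u)$ be the maximum, and let $F_s=\max(F_{s,0},F_{s,1})$. Then $w_{s,a}$ is continuous and nondecreasing, and $F_{s,a}'=2w_{s,a}$. The function $\phi_s$ is finite and convex, and $\sup_x\{2ux-\phi_s(x)\}=F_s(u)$. Hence
\begin{equation}\label{eq:conj}
\phi_s(x)=\max_u\{2ux-F_s(u)\}.
\end{equation}

We claim that $J\mapsto\mathcal T(J-\min J)+C_0$ maps $\mathcal J$ to itself. We may suppose that $\min J=0$.
\begin{itemize}
\item Since $0\le\E|W|-|x|\le\E|W|$, we have $\mathcal TJ\ge-C_0$.
\item Take $A=\I(x>0)$. Let $W=x/\gamma$ with probability $\gamma$ and $W=0$ otherwise. Because $J(s',0)=0$ for some $s'$,
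\[
\mathcal TJ(s,x)+C_0\le C_0+\frac{\sigma_{\max}^2x^2}{\gamma}+\gamma(C_1+C_2x^2)+(1-\gamma)(1-p_{\min})C_1=C_1+C_2x^2.
\]
\item Let $0\le x'<x$ and $\E W=x$. Multiply $W$ on $\{A=1\}$ by $(x'+\E W^-)/(x+\E W^-)$. The mean becomes $x'$, the quantity $\E|W|-|\E W|$ is unchanged, and $|W|$ does not increase. So $\mathcal TJ(s,x')\le\mathcal TJ(s,x)$. The negative half-line is symmetric. Being convex on each half-line and minimal at $0$, the function $\mathcal TJ(s,\cdot)$ is convex.
\end{itemize}
The map is also continuous. Indeed, the $f_{s,a}$ lie between two fixed quadratics with positive leading coefficients. The suprema defining $F_s$ and \eqref{eq:conj} can therefore be restricted to compact sets, uniformly over $\mathcal J$ and locally uniformly in their arguments. A continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point (the Schauder--Tychonoff theorem). So there are $J\in\mathcal J$ and $\rho\in\mathbb R$ with
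\begin{equation}\label{eq:acoe}
J(s,x)=\lambda(s)|x|+\phi_s(x)+\rho .
\end{equation}
Fix this $J$ from now on.

\medskip
\noindent\textbf{Part 3.} The function $F_{s,1}-F_{s,0}$ has derivative $2(w_{s,1}-w_{s,0})\ge0$ and tends to $\pm\infty$ as $u\to\pm\infty$. Choose a zero $u_s$, and set $\omega_1(s)=w_{s,1}(u_s)\ge0$ and $\omega_0(s)=-w_{s,0}(u_s)\ge0$. Then
\begin{equation}\label{eq:chord}
\phi_s(x)=\begin{cases}
f_{s,0}(x),&x\le-\omega_0(s),\\
2u_sx-F_s(u_s),&-\omega_0(s)\le x\le\omega_1(s),\\
f_{s,1}(x),&x\ge\omega_1(s).
\end{cases}
\end{equation}
To see this, note that the right side is convex and lies below both $f_{s,a}$. It is attained by $W=x$ outside the window, and by the law on the two endpoints inside it.

For any weight law, (W3), \eqref{eq:acoe} and (W2) give
\begin{equation}\label{eq:gap}
\cost(Q)-2\lambda^\top g_Q+\rho=\E\{f_{S,A}(W)-\phi_S(X)\}\ge0 .
\end{equation}
Now start from $X_0=0$ and use the attaining laws at every step. The weights stay bounded. Any weak limit of the time-averaged laws is a weight law for which \eqref{eq:gap} is an equality. Comparison with \eqref{eq:lagr} shows that $\rho=v^*$. Consequently, under any solution $Q$ of \eqref{eq:program}, the law of $(A,W)$ given $(X,S)$ attains $\phi_S(X)$ almost surely.

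We next describe all attaining laws. Let $u$ achieve the maximum in \eqref{eq:conj}. Since $f_{s,A}(W)\ge2uW-F_s(u)$, an attaining law is supported on the pairs $(a,w_{s,a}(u))$ for which $F_{s,a}(u)=F_s(u)$. Because $g_Q(s)>0$, at each $s$ some attaining law charges both a positive and a negative weight. At the corresponding $u$, the function $F_{s,1}-F_{s,0}$ vanishes and has positive derivative. So $u_s$ is its only zero, and both thresholds are positive.

It follows that an attaining law which uses both treatments is the endpoint law, with $x$ inside the window. One which uses a single treatment $a$ has $W=x$ and $f_{s,a}(x)=\phi_s(x)$, and strong convexity then places $x$ outside the open window. Thus $Q$ is stationary for the window design, and $Q=Q_\omega$ by Lemma \ref{lem:erg}. The thresholds are unique because $\omega_a(s)$ is the essential minimum of $|W|$ on $\{S=s,A=a\}$.

\medskip
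\noindent\textbf{Part 4.} The thresholds are bounded below, since $\G(s)\le\bar\omega(s)\le\omega_a(s)$. For an upper bound, let $C$ denote constants that are locally uniform in $(p,\sigma^2)$. The line in \eqref{eq:chord} is at most $C$ at $\pm1$, and at least $-C$ at $\omega_1(s)$ and $-\omega_0(s)$. Hence $|u_s|\le C$. Comparing the maximizer $w_{s,a}(u_s)$ with $w=0$ gives $\sigma_{\min}^2\,\omega_a(s)\le2|u_s|+|\lambda(s)|\le C$.

Let $(p_n,\sigma_n^2)\to(p,\sigma^2)$, with solutions $(\omega_n,v_n^*)$. By Lemma \ref{lem:erg}, the thresholds $\omega$ used in the $n$th model have $g_Q\to\G$ and cost tending to $v^*$. The Lipschitz bound of Part 1 then gives $\limsup v_n^*\le v^*$. By Lemma \ref{lem:erg} again, each limit point of $\omega_n$ is feasible in the limiting model and has cost at most $v^*$. It must equal $\omega$. Hence $\omega_n\to\omega$ and $v_n^*\to v^*$. \qed

\subsection{Proof of Theorem \ref{thm:size}}

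We use the following invariance principle (Durrett and Resnick, 1978). Let $(\xi_{T,i})_{i\ge1}$ be martingale differences whose conditional variances have infinite sum in each row. Suppose that, for every $\epsilon>0$, the sum over $i$ of the conditional expectations of $\xi_{T,i}^2\I(|\xi_{T,i}|>\epsilon)$ tends to zero in probability. Then the partial sums, indexed by their accumulated conditional variance, converge weakly to $\BM$ in the locally uniform sense.

It suffices to consider an arbitrary sequence of systems. Let the design run for $2T$ episodes, which includes all those used by the test. Put
\[
\Delta_i=\CATE(H_{t_i}),\qquad\zeta_i=\widehat\Delta_i-\Delta_i,\qquad e_i=\bar\Delta(s_i)-\Delta_i\in[0,4/(1-\gamma)],
\]
and let $N_n=\sum_{i\le n}c_i\zeta_i$ and $\Gamma_n=\sum_{i\le n}c_ie_i\ge0$. By Lemma \ref{lem:unbiased}, $N_n$ is a martingale. Write $\langle N\rangle_n$ for its predictable variation, and $L$ for a power of $\log T$ that may change from line to line.

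By the clipping and the tail bound in Lemma \ref{lem:unbiased}, we have $\E(\zeta_i^4\mid\mathcal F_i)\le L$ and $\max_i|\widehat\Delta_i|=O_p(L)$. Extend $N$ beyond $2T$ by independent random signs. The fourth-moment bound verifies the Lindeberg condition above for $N_n/\sqrt{\widehat vT}$; note that $\widehat v$ is determined by the pilot. So this process, indexed by $\langle N\rangle_n/(\widehat vT)$, converges to $\BM$.

By Doob's inequality, $N_n$ and the martingales with increments
\[
c_i^2\zeta_i\Delta_i,\qquad c_i^2\zeta_ie_i,\qquad c_i^2\zeta_i\I(s_i=s),\qquad c_i^2\{\zeta_i^2-\E(\zeta_i^2\mid\mathcal F_i)\}
\]
are $O_p(\sqrt TL)$, uniformly in $n\le2T$. The minimizing $m$ in $I_n$ consists of weighted means, so it is $O_p(L)$. Expand the square at this $m$ for a lower bound on $I_n$, and at $m=\bar\Delta$ for an upper bound. This yields, uniformly in $n\le2T$,
\begin{equation}\label{eq:clock}
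\langle N\rangle_n-O_p(\sqrt TL)\ \le\ I_n\ \le\ \langle N\rangle_n+O_p(\sqrt TL)+L\,\Gamma_n .
\end{equation}
Also, $I_n$ is nondecreasing and its largest increment is $O_p(L)$.

For (b), the first inequality gives $\langle N\rangle_n\le\{1+o_p(1)\}\widehat vT$ throughout the experiment. The claim follows from $\Pr\{\max_{r\le1}\BM(r)\ge z_{\alpha/2}\}=\alpha$.

For (a), the definition of the deficits gives
\begin{equation}\label{eq:balance}
\sum_{i\le n}c_i\bar\Delta(s_i)=t_{n+1}\bar\tau-\sum_sD_{n+1}(s)\bar\Delta(s).
\end{equation}
Since $\bar\tau\le0$ and $|\bar\Delta|\le2/(1-\gamma)$, we obtain $R_n\le N_n-\Gamma_n$. Rejection at analysis $j$ therefore implies both
\[
N_{n_j}>b_j\sqrt{r_j\widehat vT}\qquad\text{and}\qquad\Gamma_{n_j}\le N_{n_j}+|b_j|\sqrt{\widehat vT}=O_p(\sqrt TL).
\]
On this event, \eqref{eq:clock} gives $\langle N\rangle_{n_j}/(\widehat vT)=r_j+o_p(1)$. By the invariance principle and the continuity of Brownian paths, the probability of rejection by analysis $k$ has upper limit at most $\Pr\{\BM(r_j)\ge b_j\sqrt{r_j}\text{ for some }j\le k\}=\alpha_k$. \qed

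\subsection{Proof of Theorem \ref{thm:power}}

The pilot visits every state-action pair of order $\sqrt T$ times, so its estimates are consistent. By Theorem \ref{thm:design}, $\widehat\omega\to\omega$, $\widehat v\to v^*$ and $\widehat V-V_T\to0$ in probability, where $V_T$ is the value function of $M_T$. We condition on the pilot and, by the subsequence principle, treat these as deterministic limits. Below, $\bar\omega$ refers to the limiting thresholds.

The openings in a fixed state $s$ are regeneration times. By Lemma \ref{lem:erg}, the gaps $\iota_2,\iota_3,\dots$ between them are i.i.d., with uniformly exponential tails and mean tending to $\bar\omega(s)/\G(s)$. The first opening time $\iota_1$ is independent of these gaps and obeys the same tail bound. Let $\ell=T^{1/4}$. Until the cap $\log T$ is reached, the coefficient of the $j$th episode opened in $s$ is
\[
c^{(j)}=\G(s)\sum_{i\le j}\ell^{-1}(1-\ell^{-1})^{j-i}\iota_i .
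\]
Bernstein's inequality and a union bound give
\[
\max_{j\le2T}\big|c^{(j)}-\bar\omega(s)\{1-(1-\ell^{-1})^j\}\big|=o_p(1).
\]
Thus, with probability tending to one, the cap is never reached. The deficits are uniformly $O_p(\ell)$. Moreover, $c_i=\bar\omega(s_i)+o_p(1)$ uniformly, apart from $O(\ell\log T)$ episodes with bounded coefficients.

The difference between $\bar\omega(s_i)\zeta_i$ and $\sum_{t_i\le t<t_{i+1}}W_t\varepsilon_t$ tends to zero in conditional mean square. The second sum is a stopped martingale. Its conditional variance is the conditional mean of $\sum_{t_i\le t<t_{i+1}}W_t^2\sigma_T^2(S_t,A_t)$, which depends only on $s_i$. Multiply these means by the opening rates and sum over states. By the renewal-reward theorem, the result is the stationary cost, which tends to $v^*$ by Lemma \ref{lem:erg}. Hence
\[
\langle N\rangle_n=v^*t_{n+1}+o_p(T)\qquad\text{uniformly for }t_{n+1}\le2T .
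\]
In an MDP we have $\Gamma_n=0$. So \eqref{eq:clock} shows that analysis $k$ occurs at time $r_kT+o_p(T)$, with $\langle N\rangle_{n_k}/(\widehat vT)\to r_k$ in probability. By \eqref{eq:balance},
\[
R_{n_k}=N_{n_k}+r_k\theta\sqrt T+o_p(\sqrt T).
\]
The invariance principle completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:envelope}}

We turn the solution of \eqref{eq:acoe} into a history-dependent perturbation $\eta$ of the temporal difference errors. In the next lemma, the first inequality ensures that $\eta$ changes the effect by at least $\lambda(s)$ after every history. The second bounds the information that any design can collect about $\eta$.

\begin{lemma}\label{lem:cert}
There are bounded functions $U_0(h)$, $U_1(h)$, $F(h)$ and $\eta(h,a)$, depending only on the states and treatments in $h$, with the following properties. Let $h$ end in $s$, and let $h'$ be its extension by treatment $a$ and next state $s'$. Then $U_1(h)-U_0(h)=\lambda(s)$, and
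\begin{align}
(2a-1)\Big\{\eta(h,a)+\gamma\sum_{s'}p(s'|s,a)U_a(h')-U_a(h)\Big\}&\ge0,\label{eq:promise}\\
\frac{\eta(h,a)^2}{\sigma^2(s,a)}+\sum_{s'}p(s'|s,a)F(h')-F(h)&\le v^*.\label{eq:budget}
\end{align}
\end{lemma}

\begin{proof}
We first show that each $\phi_s$ is differentiable. By \eqref{eq:chord}, all of them are affine near $0$. Suppose that all are differentiable on $(-R,R)$. By \eqref{eq:acoe}, each $f_{s,a}$ is differentiable where $0<|w|<R/\gamma$. At an endpoint of the window in this range its derivative is $2u_s$, since that endpoint is an interior maximizer of $2u_sw-f_{s,a}(w)$. So each $\phi_s$ is differentiable on $(-R/\gamma,R/\gamma)$, and the claim follows by induction.

Set $x(h)=0$ for a history consisting of one state. Define recursively
\[
u(h)=\tfrac12\phi_s'(x(h)),\qquad w(h,a)=w_{s,a}(u(h)),\qquad x(h')=\gamma w(h,a),
\]
and put
\[
\eta(h,a)=\sigma^2(s,a)w(h,a),\qquad U_a(h)=u(h)+(a-\tfrac12)\lambda(s),\qquad F(h)=F_s(u(h)).
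\]
If $x(h)$ lies in the closed window, then $u(h)=u_s$ and $|w(h,a)|=\omega_a(s)$. If $x(h)>\omega_1(s)$, then $w(h,1)=x(h)$, and $u(h)\ge u_s$ gives $-\omega_0(s)\le w(h,0)\le0$. The remaining case is symmetric. By induction, $|w(h,a)|\le\max\omega$, so all the functions are bounded.

Write $w=w(h,a)$ and $u=u(h)$. By \eqref{eq:acoe} with $\rho=v^*$, on its half-line
\[
f_{s,a}(w)=\sigma^2(s,a)w^2-(2a-1)\lambda(s)w+\sum_{s'}p(s'|s,a)\{(2a-1)\lambda(s')\gamma w+\phi_{s'}(\gamma w)\}+v^*.
\]
Differentiating, one-sidedly at $0$, we find that $\frac12f_{s,a}'(w)-u$ is the expression in braces in \eqref{eq:promise}. The optimality conditions for $w$ are
\[
(2a-1)\{f_{s,a}'(w)-2u\}\ge0,\qquad w\{f_{s,a}'(w)-2u\}=0 .
\]
The first is \eqref{eq:promise}. The second gives
\[
F_{s,a}(u)=wf_{s,a}'(w)-f_{s,a}(w)=\sigma^2(s,a)w^2+\sum_{s'}p(s'|s,a)\{\gamma w\,\phi_{s'}'(\gamma w)-\phi_{s'}(\gamma w)\}-v^*.
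\]
By conjugacy, the last expression in braces is $F(h')$. Since $F_{s,a}(u)\le F(h)$, inequality \eqref{eq:budget} follows.
\end{proof}

\noindent\textbf{Part 1: a null system close to $M_T$.} Fix $\theta'>\theta$ and put $\delta=\theta'/(v^*\sqrt T)$. Let $\varepsilon=y+\gamma V_T(a;s')-V_T(a;s)$. Define a system $\mathcal E_T$ with the same initial law as $M_T$ by multiplying the kernel of $M_T$ at $(h,a)$ by
\[
1-\delta\,\eta(h,a)\,\varepsilon/\sigma_T^2(s,a).
\]
For large $T$ this is a probability density. Under $\mathcal E_T$, the conditional mean of $\varepsilon$ is $-\delta\eta(h,a)$. Telescoping shows that the value function of $\mathcal E_T$ is
\[
V_T(a;s)-\delta\,\widetilde U_a(h),\qquad\text{where }\ \widetilde U_a(h)=\sum_{j\ge0}\gamma^j\,\E_a\{\eta(H_{t+j},a)\mid H_t=h\}
\]
and the expectation is under $\mathcal E_T$. The transition probabilities of $\mathcal E_T$ tend to $p$ uniformly in $h$. Iterating \eqref{eq:promise} therefore gives $\widetilde U_1\ge U_1-o(1)$ and $\widetilde U_0\le U_0+o(1)$, uniformly in $h$. Since $\lambda^\top\G=v^*$,
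\[
\bar\tau(\mathcal E_T)\le\tau_0(M_T)-\delta\{v^*-o(1)\}=\frac{\theta-\theta'+o(1)}{\sqrt T}.
\]
So $\mathcal E_T\in\mathcal H_0$ for large $T$.

\medskip
\noindent\textbf{Part 2: the likelihood ratio.} Fix $\epsilon>0$ and $n=\lceil(1+\epsilon)T\rceil$. Discard rejections made after period $n$. This does not increase the size or change the limiting power. If the experiment stops earlier, continue it arbitrarily to period $n$.

The design probabilities cancel, so the likelihood ratio of $\mathcal E_T$ to $M_T$ is $\prod_{t<n}(1+\xi_t)$, where $\xi_t=-\delta\eta(H_t,A_t)\varepsilon_t/\sigma_T^2(S_t,A_t)$. Under $M_T$, the $\xi_t$ are martingale differences that are uniformly $O(T^{-1/2})$. Sum \eqref{eq:budget} over $t<n$. The terms in $F$ telescope, up to a martingale with bounded increments and an error $o(T)$ caused by $p_T-p$. Hence, whatever the design, the conditional variances of the $\xi_t$ have sum
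\[
\Lambda_T=\delta^2\sum_{t<n}\frac{\eta(H_t,A_t)^2}{\sigma_T^2(S_t,A_t)}\le\Lambda+o_p(1),\qquad\Lambda=\frac{(1+\epsilon)\theta'^2}{v^*}.
\]

The variable $\Lambda_T$ need not converge. To deal with this, append $T$ conditionally independent signs to the data. Let them have mean zero under $M_T$ and mean $\{(\Lambda-\Lambda_T)_+/T\}^{1/2}$ under $\mathcal E_T$. The test ignores them. The enlarged likelihood ratio $\mathcal L_T$ is a product of the same form, and its total conditional variance is $\max(\Lambda,\Lambda_T)=\Lambda+o_p(1)$. By the martingale central limit theorem and a second-order expansion of the logarithm, $\log\mathcal L_T$ converges in law under $M_T$ to $Z\sim N(-\Lambda/2,\Lambda)$.

For any test $\psi$ and any $C>0$,
\[
\E_{M_T}\psi\le C\,\E_{\mathcal E_T}\psi+\E_{M_T}(1-C\mathcal L_T)_+ .
\]
The upper limit of the power is thus at most $C\alpha+\E(1-Ce^Z)_+$. The choice $\log C=z_\alpha\sqrt\Lambda-\Lambda/2$ makes this equal to $\Phi(\sqrt\Lambda-z_\alpha)$. Let $\epsilon\downarrow0$ and $\theta'\downarrow\theta$. \qed

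\subsection{Proof of Proposition \ref{prop:bad}}

(a) Modify the given system only from the first departure from the design onward. If that departure assigns $0$, let all outcomes from then on equal $1$. If it assigns $1$, let them equal $-1$. The law of the data is unchanged. After a departure, $\CATE=0$. Before one, either $V(0;h)$ takes its largest possible value or $V(1;h)$ takes its smallest. So the modified system belongs to $\mathcal H_0$.

(b) Repeat the proof of Theorem \ref{thm:envelope} with $\delta=\theta'/\sqrt T$ and
\[
\eta(H_t,A_t)=\gamma^{-m}\,\I(t\ge m,\ A_{t-m}=\dots=A_t=1).
\]
Here $\widetilde U_1\ge1$ and $\widetilde U_0=0$, so $\mathcal E_T\in\mathcal H_0$ for large $T$. Under fair coins, the law of large numbers allows $\Lambda=(1+\epsilon)\theta'^2(2\gamma^2)^{-m}/\sigma_{\min}^2$. This tends to zero as $m\to\infty$. \qed

\subsection{Proofs of Theorem \ref{thm:price} and Corollary \ref{cor:aa}}

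For a weight law $Q$, put $q_a(s)=\E\{|W|\I(S=s,A=a)\}$. By (W2),
\[
\E(W^\pm\mid X,S)=X^\pm+\tfrac12\E(|W|-|X|\mid X,S).
\]
Together with (W1) and (W3), this gives
\begin{equation}\label{eq:flow}
q_a=\gamma q_aP_a+g_Q .
\end{equation}
If $g_Q=\G$, then $q_a=d_a$. By (W3), the law $\mu$ of $(S,A)$ satisfies the constraint in \eqref{eq:markov}. Jensen's inequality yields
\[
\cost(Q)\ge\sum_{s,a}\frac{d_a(s)^2\sigma^2(s,a)}{\mu(s,a)}\ge v^M .
\]
Equality throughout requires $\mu=\mu^M$ and $|W|=\omega^M_A(S)$ almost surely. In that case the event $\{X=(2a-1)\gamma\omega_a^M(s),\ S=s'\}$ has positive probability for all $a,s,s'$. On it, (W2) forces $\gamma\omega_a^M(s)\le\omega_a^M(s')$. Since the minimum in \eqref{eq:program} is attained, \eqref{eq:free} is necessary.

Conversely, assume \eqref{eq:free}. Draw $(S_-,A_-)\sim\mu^M$ and $S\sim p(\cdot|S_-,A_-)$, and set $X=\gamma(2A_--1)\omega^M_{A_-}(S_-)$. Apply one step of the window design with thresholds $\omega^M$. By \eqref{eq:free}, $X$ lies in the closed window, so $|W|=\omega^M_A(S)$. The law $\mu$ of $(S,A)$ has the same state marginal as $\mu^M$. Moreover, by (W2),
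\[
\omega_1^M(s)\mu(s,1)-\omega_0^M(s)\mu(s,0)=\E\{X\I(S=s)\}=\gamma(d_1P_1-d_0P_0)(s)=d_1(s)-d_0(s).
\]
These two linear conditions determine $\mu(s,\cdot)$, and $\mu^M$ satisfies them. So $\mu=\mu^M$ and (W3) holds. We have obtained a weight law with $q_a=d_a$ and cost $v^M$, and \eqref{eq:flow} gives $g_Q=\G$. This proves the theorem.

In the setting of the corollary, $d_a=\G/(1-\gamma)$, and every feasible $\mu$ has state marginal $\G$. Hence $\mu^M(s,a)=\G(s)/2$ and $\omega^M\equiv2/(1-\gamma)$. This gives the stated variance, $\kappa_t=\gamma$ for $t\ge1$, and a fair coin at each opening.

It remains to prove the last assertion. The feasible vectors in \eqref{eq:markov} are the stationary laws of the randomized Markov policies. These policies form a compact set, and the stationary law is continuous in the policy and in $p$. The unique minimizer $\mu^M$ is therefore continuous in $(p,\sigma^2,\G)$. Since \eqref{eq:free} holds strictly when $\omega^M$ is constant, it holds on a neighborhood. \qed

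\end{document}
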